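# Nearly Dimension-Free Minimax Excess Risk Bounds for Classification with Deep Convolutional Neural Networks on Approximate Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification with deep convolutional neural networks (CNNs) when the input in $\mathbb R^d$ lies within distance $\rho$ of an unknown $k$-dimensional manifold. For any Hölder smoothness $\beta>0$ and noise exponent $q\ge0$, we show that the minimax excess risk in high dimension is, up to logarithmic factors,
$$
n^{-\frac{\beta(q+1)}{\beta(q+2)+k}}+\Big(\frac{\rho^2}{n}\Big)^{\frac{q+1}{q+4}}+\rho^{\min\{\beta,2\}(q+1)}.
$$
This rate is attained by empirical risk minimization, with any convex classification-calibrated loss, over a CNN whose architecture is chosen without knowing the manifold. The number of weights and the prefactor depend on $d$ only through powers of $\log d$, so the dimension may be superpolynomial in the sample size. The upper bound also holds when just one window of each positive example, at an unknown location, is near the manifold and the rest of the input is clutter. The main tool is a multilevel approximation theorem for CNNs, which recovers the variation of the target across the manifold without storing any vector of length $d$.

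## 1 Introduction

Let $X\in[0,1]^d$ be a predictor with label $Y\in\{1,-1\}$, and let $(X_j,Y_j)_{j=1}^n$ be independent copies of $(X,Y)$. A classifier $h$ has risk $R(h)=\mathbb P\{h(X)\ne Y\}$. We want to learn one whose risk is close to the Bayes risk $R_0$. For images, $d$ is the number of pixels and can be much larger than $n$.

Shen, Jiao, Lin and Huang (2021) identified two requirements for a theory of CNN classifiers in this situation. It must control the dependence of the prefactor on $d$. It must also allow the data to lie only near a low-dimensional manifold, since real data are not exactly on one.

Their analysis meets these requirements in part. For a $k$-dimensional manifold, its exponent involves a dimension of order $k\log d$, and the admissible distance to the manifold carries a factor of about $d^{-1/2}$. The approximating network starts with a dense random projection. It therefore has at least $d$ weights, and the bound is informative only for $n\gg d$. Convolution and pooling are not used in its construction.

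This leaves two questions. Can a CNN learn near a manifold when $n\ll d$? What does the distance to the manifold cost when $d$ is large? We answer both.

### 1.1 Our contributions

(i) We prove the three-term bound in the abstract for CNN classifiers, for every smoothness, with a prefactor of at most $C\log^{10}(nd)$ (Theorem 5). To our knowledge, earlier CNN bounds on general manifolds grow polynomially in $d$.

(ii) We prove a matching lower bound (Theorem 6). No term can be improved by a power of $n$ in any bound whose prefactor is $d^{o(1)}$. In particular, smoothness reduces the cost of the radius up to order two and no further.

(iii) We show that about $t^{-k/\beta}+(\rho/t)^2$ weights suffice to reproduce the Bayes classifier outside a margin of order $t$ (Theorem 4). The main difficulty is to obtain the sum of these two quantities rather than their product.

(iv) The upper bound covers objects at unknown positions in clutter. The whole input then need not be close to any low-dimensional set.

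Section 2 gives the setting, and Section 3 treats the estimation and approximation errors. Section 4 states the main bounds and Section 5 gives examples. Sections 6 and 7 discuss related works and limitations. All proofs are in the Appendix.

## 2 Preliminaries

Throughout, $n\ge3$, $k\ge1$, $\beta>0$, $q\in[0,\infty)$, $A\ge1$ and $\rho\in[0,1/2]$. We write
$$\kappa=\min\{\beta,2\},\qquad \Lambda=\log(nd).$$
The letter $C$ denotes constants depending only on $(\beta,k,q,A)$. Vectors carry the Euclidean norm and multilinear maps the corresponding operator norm.

### 2.1 Misclassification error

Let $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $h_0=\operatorname{sign}(2\eta-1)$, where $\operatorname{sign}(0)=1$. For $f$ with values in $[-1,1]$, put
$$\mathcal E(f)=\mathbb E\{|2\eta(X)-1|\,|f(X)-h_0(X)|\}.$$
Wherever $\operatorname{sign}f\neq h_0$ we have $|f-h_0|\ge1$. Hence
$$R(\operatorname{sign}f)-R_0\le\mathcal E(f).\tag{1}$$

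**Assumption 1 (Tsybakov noise condition).** $\mathbb P\{|2\eta(X)-1|\le u\}\le Au^q$ for all $u>0$.

For $q=0$ this is no restriction.

### 2.2 Convex surrogate loss functions

A convex loss $\phi$ is classification-calibrated exactly when it is differentiable at zero and $\phi'(0)<0$ (Bartlett et al., 2006). For such a loss, choose an output scale $b>0$ with
$$\sup_{|a|\le b}|\phi(a)-\phi(0)-\phi'(0)a|\le b|\phi'(0)|/n.\tag{2}$$
One can take $b=1$ for the hinge loss, and $b=1/n$ for the least squares, logistic and exponential losses. That convex losses become linear at small scale was also used by van Rooyen et al. (2015).

For the class $\mathcal F_{CNN}$ defined next, the empirical risk minimizer and its classifier are
$$\hat f_n\in\arg\min_{f\in\mathcal F_{CNN}}\frac1n\sum_{j=1}^n\phi\big(bY_jf(X_j)\big),\qquad \hat h_n=\operatorname{sign}\hat f_n.\tag{3}$$

### 2.3 Convolutional neural networks

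Index the coordinates of $x$ by $\mathbb Z_d$. Fix $H\ge1$ and dilations $\lambda_1,\dots,\lambda_H$ whose $D=2^H$ subset sums are distinct modulo $d$. The *window* at position $i$ is
$$x_{[i]}=\big(x_{i+\epsilon_1\lambda_1+\dots+\epsilon_H\lambda_H}\big)_{\epsilon\in\{0,1\}^H}\in[0,1]^D.$$
The choice $\lambda_l=2^{l-1}$ gives $D$ consecutive coordinates. For an image stored row by row, horizontal dilations followed by vertical ones give a rectangular patch. Also fix a nonempty set $I\subset\mathbb Z_d$ of positions.

A network of depth $L>H$ starts from $z_i^0=x_i$ and computes the channel vectors
$$z_i^l=\sigma\big(W_lz_i^{l-1}+W_l'z_{i+\lambda_l}^{l-1}+v_l\big),\qquad i\in\mathbb Z_d,$$
where $\sigma$ is the ReLU. The term with $W_l'$ is absent for $l>H$, so every filter has size two or one. The last layer has one channel and no activation. The output is obtained by max pooling and clipping:
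$$f(x)=\max\Big\{-1,\min\Big\{1,\max_{i\in I}z_i^L\Big\}\Big\}.$$

An *architecture* specifies the depth, the numbers of channels, and which entries of $W_l,W_l',v_l$ may be nonzero, as in grouped convolutions. Its size $\mathcal S$ is the number of these entries. Weights are shared only by translation. Given an architecture and $B\ge1$, the class $\mathcal F_{CNN}$ consists of the functions obtained as all $\mathcal S$ parameters range over $[-B,B]$.

### 2.4 Approximate manifolds

For a map $F$ on a cube, and $s=\lceil\beta\rceil-1$, let $[F]_\beta$ be the smallest number that bounds $\|\mathrm D^jF\|$ for $1\le j\le s$ and satisfies
$$\|\mathrm D^sF(x)-\mathrm D^sF(y)\|\le[F]_\beta\|x-y\|^{\beta-s}.$$
For $\beta\le1$ this is the Hölder constant used by Shen et al. (2021).

**Assumption 2.** The set $\mathcal M$ is the union of the images of at most $A$ maps $\psi:[0,1]^k\to[0,1]^D$ with $[\psi]_{\max\{\beta,1\}}\le A$. If $\beta>1$, then also $\|\mathrm D\psi(u)\xi\|\ge\|\xi\|/A$ for all $u$ and $\xi$.

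Every compact smooth $k$-dimensional submanifold satisfies this for some $A$. Self-intersections are allowed. Write
$$\mathcal M_\rho=\{w\in[0,1]^D:\operatorname{dist}(w,\mathcal M)\le\rho\}.$$

**Assumption 3.** There is $g:[0,1]^D\to[0,1]$ with $[g]_\beta\le A$ such that, almost surely,
$$\eta(X)=\max_{i\in I}g(X_{[i]}).$$
Almost surely on $\{\eta(X)>1/2\}$, some window attaining this maximum belongs to $\mathcal M_\rho$.

The main special case is the *approximate manifold model*: $X\in\mathcal M_\rho\subset[0,1]^d$ almost surely and $[\eta]_\beta\le A$. It corresponds to a single window covering the input, after padding $d$ to a power of two. Let $\mathcal P_{d,\rho}$ be the set of distributions in this model that satisfy Assumptions 1 and 2.

## 3 Excess risk

### 3.1 Estimation error

The two results of this subsection follow standard arguments; see Long and Sedghi (2020) and Kim et al. (2021) for related bounds. Neither involves the number of positions.

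**Lemma 1 (Covering number).** For every $\epsilon>0$, the class $\mathcal F_{CNN}$ has an $\epsilon$-net in the uniform norm whose cardinality $\mathcal N(\epsilon)$ satisfies
$$\log\mathcal N(\epsilon)\le\mathcal S\log\big\{1+2BL(\mathcal SB)^L/\epsilon\big\}.$$

**Theorem 2.** Suppose that Assumption 1 holds. For any $t\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal E(\hat f_n)\le3\inf_{f\in\mathcal F_{CNN}}\mathcal E(f)+4At^{q+1}+\frac{23\log\{4\mathcal N(1/n)/\delta\}}{nt}.$$

### 3.2 Approximation error

We first replace the dense random projection by convolutions. Let $p\ge2$ be an integer and $r=Hp$. Let $\Gamma_1,\dots,\Gamma_H$ be $r\times2r$ matrices with independent $N(0,1/r)$ entries. Starting from $z_i^0=(x_i,0,\dots,0)^\top\in\mathbb R^r$, set
$$z_i^l=\Gamma_l\begin{pmatrix}z_i^{l-1}\\ z_{i+\lambda_l}^{l-1}\end{pmatrix},\qquad l=1,\dots,H.\tag{4}$$
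Then $z_i^H=\Phi x_{[i]}$ for a linear map $\Phi:\mathbb R^D\to\mathbb R^r$ that is the same at all positions. Let $\Phi_1,\Phi_2,\dots$ be independent copies of $\Phi$. Let $\Phi^{(G)}$ be $G^{-1/2}$ times the matrix obtained by stacking $\Phi_1,\dots,\Phi_G$. We call $\Phi^{(G)}w$ a *sketch* of $w$.

**Lemma 3 (Convolutional embedding).** Let $E\subset\mathbb R^D$ be a subspace of dimension at most $m$. With probability at least $1-m^2e^{-p}$,
$$|\langle\Phi^{(G)}v,\Phi^{(G)}v'\rangle-\langle v,v'\rangle|\le22m\sqrt{p/G}\,\|v\|\|v'\|\quad\text{for all }v,v'\in E.\tag{5}$$

Our main technical result is the following.

**Theorem 4 (Approximation near a manifold).** Let $\max\{1/n,\rho^\kappa\}\le t\le1$ and put
$$V(t)=t^{-k/\beta}+(\rho/t)^2.$$
There are an architecture and a bound $B$, determined by $(n,d,t,\rho,\beta,k,A)$ and the windows, with
$$L\le C\Lambda,\qquad\mathcal S\le C\Lambda^8V(t),\qquad B\le(nd)^C,$$
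that have the following property. For every distribution satisfying Assumptions 2 and 3, some $f\in\mathcal F_{CNN}$ satisfies
$$\mathbb P\big\{f(X)\ne h_0(X),\ |2\eta(X)-1|>Ct\big\}\le1/n.$$

Weight sharing is necessary here. A fixed architecture with fewer than $d$ unshared weights ignores some coordinate $x_j$. It therefore fails when $\eta(x)=x_j$ and $X$ is uniform on the endpoints of an edge of the cube in direction $j$.

The hard case of the theorem is $\beta>1$ and $\rho\gg t$. Replacing a window $w$ by a nearby point $\psi(u)$ then causes an error of order $\rho$, which is too large. The network must also compute the correction
$$\langle\nabla g(\psi(u)),\,w-\psi(u)\rangle.$$
A sketch of length about $(\rho/t)^2$ gives this inner product to accuracy $t$. Storing a sketched gradient for each of the $t^{-k/\beta}$ cells of the manifold would, however, multiply the two costs. We instead expand the gradient over dyadic scales. Coarse terms receive long sketches and serve many cells. Fine terms are small, so short sketches suffice for them.

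## 4 Non-asymptotic error bounds

Define
$$t(n,\rho)=\max\Big\{n^{-\frac{\beta}{\beta(q+2)+k}},\ \Big(\frac{\rho^2}{n}\Big)^{\frac1{q+4}},\ \rho^{\kappa}\Big\}.\tag{6}$$

### 4.1 Circumventing the curse of dimensionality

**Theorem 5 (Excess risk bound).** Suppose that Assumptions 1–3 hold. Let $\phi$ be convex and classification-calibrated, and let $b$ satisfy (2). Take $\mathcal F_{CNN}$ from Theorem 4 with $t=\min\{1,t(n/\Lambda^{10},\rho)\}$. Then
$$
R(\hat h_n)-R_0\le C\left\{\Big(\frac{\Lambda^{10}}n\Big)^{\frac{\beta(q+1)}{\beta(q+2)+k}}+\Big(\frac{\rho^2\Lambda^{10}}n\Big)^{\frac{q+1}{q+4}}+\rho^{\kappa(q+1)}\right\}
$$
with probability at least $1-\exp(-nt^{q+2})$. The same bound holds in expectation.

The particular connections of Theorem 4 need not be known. One may minimize over all architectures with the same bounds on $L$, $\mathcal S$ and $B$. After unused channels are removed, there are at most $(CL\mathcal S^2)^{\mathcal S}$ of them. This adds $C\mathcal S\Lambda$ to the log covering number and leaves the bound unchanged.

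### 4.2 Minimax lower bound

Let
$$\mathfrak R_n=\inf_{\hat h}\sup_{\mathbb P\in\mathcal P_{d,\rho}}\mathbb E\{R(\hat h)-R_0\},$$
where the infimum is over all learning rules.

**Theorem 6.** There are $A_0,c>0$, depending only on $(\beta,k,q)$, such that the following hold for $A\ge A_0$, even if the manifold is known.

(a) If $d\ge k$, then $\mathfrak R_n\ge c\,n^{-\beta(q+1)/\{\beta(q+2)+k\}}$.

(b) If $d\ge k+\min\{n,8\log n\}$, then $\mathfrak R_n\ge c\rho^{\beta(q+1)}$.

(c) If $d\ge k+n$, then $\mathfrak R_n\ge c\max\{(\rho^2/n)^{(q+1)/(q+4)},\rho^{2(q+1)}\}$.

Since $\rho^\kappa=\max\{\rho^\beta,\rho^2\}$, Theorems 5 and 6 give the following.

**Corollary 7.** If $A\ge A_0$ and $d\ge n+k$, then
$$c\,t(n,\rho)^{q+1}\le\mathfrak R_n\le C\log^{10}(nd)\,t(n,\rho)^{q+1},$$
and the CNN classifier (3) attains the upper bound.

The first term of (6) is the cost of learning along the manifold. The second is the cost of learning a linear function across it. The third comes from nonlinear variation across it, which cannot be learned when there are more directions than observations.

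## 5 Examples

### 5.1 Example 1: Smoothness at most two

Suppose that $\beta\le2$ and $k\ge2\beta-2$. This includes the Hölder classes with exponent at most one considered by Shen et al. (2021). If $t$ is the larger of the first and third entries of (6), then
$$\rho^2/n\le t^{2/\beta+q+2+k/\beta}\le t^{q+4}.$$
The second entry is therefore redundant. For all $d\ge k+8\log n$, the minimax risk is
$$n^{-\frac{\beta(q+1)}{\beta(q+2)+k}}+\rho^{\beta(q+1)}$$
up to logarithmic factors. It is attained with each of the least squares, logistic, exponential and hinge losses. Up to logarithms, the rate of an exact manifold persists if and only if $\rho\lesssim n^{-1/\{\beta(q+2)+k\}}$. No factor $d^{-1/2}$ is needed.

### 5.2 Example 2: Higher smoothness

Take $\beta=4$, $k=1$, $q=0$ and $d>n$. All three regimes occur.

| Radius | Minimax excess risk, up to logarithms |
|---|---|
| $\rho\le n^{-7/18}$ | $n^{-4/9}$ |
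| $n^{-7/18}\le\rho\le n^{-1/6}$ | $(\rho^2/n)^{1/4}$ |
| $\rho\ge n^{-1/6}$ | $\rho^2$ |

Treating the distance to the manifold as a bias would give $n^{-4/9}+\rho$. At $\rho=n^{-1/6}$ this is of order $n^{-1/6}$, whereas the optimal rate is $n^{-1/3}$.

### 5.3 Example 3: Objects at unknown positions

Let $I$ contain all patch positions of an image, and let $\mathcal M$ describe the poses of an object. Assumption 3 places no support condition on negative images or on the remaining windows of a positive image. The bound depends only logarithmically on the sizes of the image and the object.

Learning rules that ignore the arrangement of the pixels cannot achieve this, by a symmetry argument of Li et al. (2021). Take $d\ge5$, $H=\lambda_1=1$, $I=\mathbb Z_d$ and $g(w)=w_1w_2$. Let $\mathcal M$ be the diagonal of $[0,1]^2$. Let $X$ be the indicator of $\{i,i+1\}$ or of $\{i,i+2\}$ with equal probability, where $i$ is uniform. Theorem 5 gives any fixed accuracy with $O(\log^{10}d)$ observations.

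Now consider a rule that is equivariant under permutations of the pixels. Given the sample, it treats alike all pairs that avoid the at most $2n$ pixels lit in the sample. In each class, the test pair avoids these pixels with probability at least $1-4n/d$. The expected excess risk is therefore at least $1/2-2n/d$.

## 6 Related works

### 6.1 Approximation power of CNNs

Liu et al. (2021) approximate smooth functions on exact manifolds with convolutional residual networks. Li et al. (2022) implement dimension reduction with filters of size two. In both works the number of weights grows at least linearly in $d$. The closest result with logarithmic dependence is that of Wang and Wu (2023), who treat functions of a few input coordinates. Our targets may depend on every coordinate.

Random projections of manifolds were studied by Baraniuk and Wakin (2009), and local recovery from such projections by Iwen and Maggioni (2013). Nachum et al. (2021) prove a Johnson–Lindenstrauss property for a random convolutional layer.

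The map (4) is a Gaussian tensor-train sketch. Lemma 3 uses a moment argument familiar from that setting (Rakhshan and Rabusseau, 2020; Ahle et al., 2020), and we claim no novelty for the argument. The allocation of sketch lengths to scales borrows the principle of multilevel Monte Carlo (Heinrich, 2001).

### 6.2 Error bounds in regression and classification

The first term of our rate is that of Audibert and Tsybakov (2007), whose hypercube method we follow for the lower bound. On a cube of fixed dimension, this rate is attained with the hinge loss by ReLU networks (Kim et al., 2021) and by CNNs (Yang et al., 2024). For $\beta\le1$, guarantees free of the ambient dimension are known for metric methods (Kpotufe, 2011; Gottlieb et al., 2016). In that range our contribution is to obtain them with a small CNN. We are not aware of an earlier derivation of the three-term rate for $\beta>1$.

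For regression, Jiao et al. (2023) and Kohler et al. (2026) consider approximate manifolds, and Nagler and Langer (2026) consider sets of low intrinsic dimension. The first of these bounds each partial derivative separately. For $\beta>1$ that gives a larger class than our Euclidean normalization, so the prefactors are not directly comparable.

Cloninger and Klock (2021) and Wu and Maggioni (2026) allow a fixed radius for targets that factor through the projection onto the manifold. We make no such assumption. The max-pooling form of $\eta$ is due to Kohler et al. (2022), who impose a hierarchical structure on $g$ where we impose a manifold condition.

Our proofs do not use the theorems of Shen et al. (2021). For $q=0$, the hinge-loss rate stated in their Section 5 is $n^{-\beta/(0.75d+2\beta)}$. This is faster than Theorem 6(a) permits with $k=d$. The discrepancy appears to come from treating their quantity $\mathcal B$ as bounded, although in their covering argument it contains a product of layer norms.

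## 7 Conclusion

Up to logarithmic factors, we have determined the excess risk of classification near a manifold in high dimension and shown that CNNs attain it. Weight sharing reduces the cost of the ambient dimension to powers of its logarithm. Max pooling extends the bound to objects at unknown positions.

The results concern global empirical risk minimizers with tuned size, and they do not analyze gradient training. We have not optimized the power of the logarithm or tracked the dependence on $k$. Outside the range of Example 1, the exact rate for $\log n\ll d\ll n$ remains open.

## Appendix A. Covering number and embedding

### A.1 Proof of Lemma 1

Each unit sums at most $\mathcal S$ terms, so the values in layer $l$ are bounded by $(\mathcal SB)^l$. Suppose that every parameter changes by at most $\epsilon'$. The largest resulting change $\delta_l$ in layer $l$ satisfies
$$\delta_l\le\mathcal SB\,\delta_{l-1}+\epsilon'(\mathcal SB)^l.$$
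Thus $\delta_L\le L\epsilon'(\mathcal SB)^L$. Max pooling and clipping do not increase this error. A parameter grid of spacing $\epsilon'=\epsilon/\{L(\mathcal SB)^L\}$ gives the claim. ∎

### A.2 Proof of Lemma 3

Fix a unit vector $v\in\mathbb R^D$. The recursion (4) computes $\Phi v$ along a binary tree with $2^{H-l}$ vectors at level $l$. Let $T_l$ be the sum of their squared norms, so that $T_0=1$ and $T_H=\|\Phi v\|^2$.

We have $T_l=\|\Gamma_lZ\|_F^2$, where the columns of $Z$ are the stacked pairs from level $l-1$. The matrix $Z$ is independent of $\Gamma_l$, and $\|Z\|_F^2=T_{l-1}$. By the singular value decomposition and rotation invariance, conditionally on the earlier filters,
$$T_l\overset{d}{=}\sum_j\mu_j\xi_j,\qquad\mu_j\ge0,\quad\sum_j\mu_j=T_{l-1},\quad\xi_j\sim\chi_r^2/r.$$
Now $\mathbb E\xi_j=1$ and $\mathbb E\xi_j^p=\prod_{i=0}^{p-1}(1+2i/r)\le e^{p^2/r}$. Minkowski's inequality and induction give
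$$\mathbb ET_H=1,\qquad\|T_H\|_{L^p}\le e^{Hp/r}=e.$$

Hence $\|\Phi^{(G)}v\|^2-1$ is the average of $G$ independent centered variables $U_j$ with $\|U_j\|_{L^p}\le4$. Symmetrization and Khintchine's inequality give
$$\Big\|\sum_jU_j\Big\|_{L^p}\le2\sqrt p\Big(\sum_j\|U_j\|_{L^p}^2\Big)^{1/2}\le8\sqrt{pG}.$$
By Markov's inequality and $8e<22$,
$$\mathbb P\Big\{\big|\|\Phi^{(G)}v\|^2-1\big|>22\sqrt{p/G}\Big\}\le e^{-p}.$$

Take an orthonormal basis $(v_i)$ of $E$. Apply this bound to the at most $m^2$ vectors $v_i$ and $(v_i\pm v_j)/\sqrt2$, $i<j$. By polarization, every matrix entry of the bilinear error form in (5) is at most $22\sqrt{p/G}$ in absolute value. Its operator norm is at most $m$ times as large. ∎

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 2

Let $\ell_f(X,Y)=Y\{h_0(X)-f(X)\}$. Write $P$ and $P_n$ for the population and empirical means. Then $|\ell_f|\le2$ and $P\ell_f=\mathcal E(f)$. By (2) and (3),
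$$P_n\ell_{\hat f_n}\le P_n\ell_f+2/n\qquad\text{for all }f\in\mathcal F_{CNN}.$$
Splitting according to whether $|2\eta-1|>t$ gives
$$P\ell_f^2\le2\,\mathbb E|f(X)-h_0(X)|\le2\mathcal E(f)/t+4At^q.$$

Put $x=\log\{4\mathcal N(1/n)/\delta\}$ and $\Delta=At^{q+1}+4x/(nt)$. Let $f^*$ minimize $\mathcal E$ over $\mathcal F_{CNN}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
$$|(P_n-P)\ell_f|\le\sqrt{\frac{2xP\ell_f^2}{n}}+\frac{2x}n\le\frac t4P\ell_f^2+\frac{4x}{nt}\le\frac{\mathcal E(f)}2+\Delta$$
for $f=f^*$ and for every $f$ in the $1/n$-net. Choose $f'$ in the net within $1/n$ of $\hat f_n$. Then
$$\tfrac12\mathcal E(f')\le P_n\ell_{f'}+\Delta\le P_n\ell_{f^*}+\tfrac3n+\Delta\le\tfrac32\mathcal E(f^*)+\tfrac3n+2\Delta.$$
Thus $\mathcal E(\hat f_n)\le3\mathcal E(f^*)+7/n+4\Delta$. Since $x\ge1$ and $t\le1$, the theorem follows. ∎

### B.2 Proof of Theorem 4

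Let $s=\lceil\beta\rceil-1$. Let $K\ge0$ be the smallest integer such that $h=2^{-K}$ satisfies $h^\beta\le t$. Put
$$\varrho=\max\{\rho,h^{\max\{\beta,1\}}\}.$$
Since $\rho\le t^{1/\kappa}\le t^{1/\beta}<2h$, we have
$$\varrho\le2h,\qquad\varrho^\kappa\le t,\qquad h^{-k}\le CV(t),\qquad K+1\le C\Lambda.\tag{7}$$

We first construct a function of one window $w\in[0,1]^D$. The construction is carried out for each chart $\psi$, which we suppress from the notation. By repeating charts, we may assume that there are exactly $\lfloor A\rfloor$ of them.

*Step 1. Local expansions.* A *cell* is a closed dyadic cube $Q\subset[0,1]^k$ of side $h$, with center $u_Q$. Let $\psi_Q$ and $\gamma_Q$ be the Taylor polynomials of degree $s$ at $u_Q$ of $\psi$ and of $\gamma=g\circ\psi$. The chain rule gives $[\gamma]_\beta\le C$. The constant is independent of $D$ because all derivatives are measured in operator norm. Hence, for $u\in Q$,
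$$\|\psi(u)-\psi_Q(u)\|\le Ch^{\max\{\beta,1\}}\le C\varrho,\qquad|\gamma(u)-\gamma_Q(u)|\le Ct.\tag{8}$$

If $\beta>1$, put $a=\nabla g\circ\psi$. Then $\|a\|\le A$ and $[a]_{\beta-1}\le C$. For a dyadic cube $P$ of side $2^{-l}$, $0\le l\le K$, let $a_P$ be the Taylor polynomial of $a$ of degree $s-1$ at the center of $P$. Set $\Delta_P=a_P-a_{P'}$, where $P'$ is the parent of $P$, and set $\Delta_P=a_P$ if $l=0$.

Let $P_0\supset\dots\supset P_K=Q$ be the ancestors of a cell $Q$. For $u\in Q$, Taylor's theorem gives
$$\|\Delta_{P_l}(u)\|\le C2^{-l(\beta-1)},\qquad\Big\|a(u)-\sum_{l=0}^K\Delta_{P_l}(u)\Big\|\le Ch^{\beta-1}.\tag{9}$$
If $\beta\le1$, everything involving $a$, $\Delta_P$ or the numbers $G_l$ below is omitted.

*Step 2. The sketches.* Let $m=1+2\binom{k+s}{k}$. For an integer $p$ to be chosen, put
$$G_*=(44m)^2p,\qquad G_l=p\Big\lceil\big\{(K+1)\varrho\,2^{-l(\beta-1)}/t\big\}^2\Big\rceil,\quad0\le l\le K,$$
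and write $\Phi_*=\Phi^{(G_*)}$. Call a window $w$ *good* if, for every chart and every cell $Q$:

- (5) holds with $G=G_*$ on the span of $w$ and the coefficients of $\psi_Q$;
- for each $l$, (5) holds with $G=G_l$ on the span of $w$ and the coefficients of $\psi_Q$ and $\Delta_{P_l}$.

These subspaces have dimension at most $m$ and do not depend on the random filters. On the first of them, a good window has
$$\tfrac12\|v\|^2\le\|\Phi_*v\|^2\le\tfrac32\|v\|^2.\tag{10}$$
By Lemma 3, a fixed window fails to be good with probability at most $Ah^{-k}(K+2)m^2e^{-p}$. Choose $2\le p\le C\Lambda$ so that this is at most $1/(4nd)$.

*Step 3. Locating a window along the manifold.* For each cell we define a point $\hat u_Q\in Q$. If $s=0$, let $\hat u_Q=u_Q$. Otherwise let $J=\mathrm D\psi(u_Q)$, and let $M_Q$ be the pseudoinverse of $\Phi_*J$. Starting from $u^0=u_Q$, compute
$$u^{j+1}=\Pi_Q\big[u^j+M_Q\Phi_*\{w-\psi_Q(u^j)\}\big],\qquad\hat u_Q=u^s,$$
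where $\Pi_Q$ clips each coordinate to $Q$.

We claim that if $w$ is good and $\|w-\psi(u^*)\|\le\rho$ for some $u^*\in Q$, then
$$\|w-\psi_Q(\hat u_Q)\|\le C_1\varrho\tag{11}$$
for a constant $C_1\ge1$. For $s=0$ this follows from (8).

For $s\ge1$, Assumption 2 and (10) show that $M_Q\Phi_*J$ is the identity and that $\|M_Q\|\le2A$. The argument of $\Pi_Q$, minus $u^*$, therefore equals
$$M_Q\Phi_*\Big[\{w-\psi_Q(u^*)\}+\{\psi_Q(u^*)-\psi_Q(u^j)-J(u^*-u^j)\}\Big].$$
The vector in brackets lies in the subspace on which (10) holds. Its norm is at most $C\varrho+Ch\|u^j-u^*\|$, because $\|\mathrm D\psi_Q-J\|\le Ch$ on $Q$. Since $\Pi_Q$ is nonexpansive and fixes $u^*$,
$$\|u^{j+1}-u^*\|\le C\varrho+Ch\|u^j-u^*\|.$$
After $s$ steps, $\|\hat u_Q-u^*\|\le C(\varrho+h^{s+1})\le C\varrho$. As $\psi_Q$ is $C$-Lipschitz on $Q$, (11) follows.

*Step 4. Estimating $g(w)$.* For $u\in Q$, define
$$\hat g_Q(u)=\gamma_Q(u)+\sum_{l=0}^K\big\langle\Phi^{(G_l)}\Delta_{P_l}(u),\ \Phi^{(G_l)}\{w-\psi_Q(u)\}\big\rangle.\tag{12}$$
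We claim that for every good $w$ and every $u\in Q$,
$$\|w-\psi_Q(u)\|\le3C_1\varrho\quad\Longrightarrow\quad|\hat g_Q(u)-g(w)|\le C_2t.\tag{13}$$

If $\beta\le1$, then $\psi_Q=\psi(u_Q)$ and $\hat g_Q=g(\psi(u_Q))$. The error is at most $C\varrho^\beta\le Ct$.

If $\beta>1$, then $\|w-\psi(u)\|\le C\varrho$. A first-order expansion of $g$ at $\psi(u)$, followed by (8) and (9), gives
$$
\begin{aligned}
g(w)&=\gamma(u)+\langle a(u),w-\psi(u)\rangle+O(\varrho^\kappa)\\
&=\gamma_Q(u)+\sum_{l=0}^K\langle\Delta_{P_l}(u),w-\psi_Q(u)\rangle+O\big(t+\varrho^\kappa+h^{\beta-1}\varrho\big).
\end{aligned}
$$
The remainder is $O(t)$ by (7). By (5) and (9), sketching the $l$th inner product changes it by at most
$$C\sqrt{p/G_l}\;2^{-l(\beta-1)}\varrho\le Ct/(K+1).$$
Summing over $l$ proves (13). The bound is uniform in $u$, so it applies to $\hat u_Q$ even though this point depends on the filters.

*Step 5. The decision for one window.* Let $e_Q=\|\Phi_*\{w-\psi_Q(\hat u_Q)\}\|^2$. Summing over all charts and cells, define
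$$F(w)=\sum_Q\sigma\Big(\min\Big\{1,\ \frac{\hat g_Q(\hat u_Q)-1/2}{t},\ 3-\frac{e_Q}{(C_1\varrho)^2}\Big\}\Big).$$

Let $w$ be good. If a summand is positive, then $e_Q<3(C_1\varrho)^2$. By (10), the hypothesis of (13) then holds at $\hat u_Q$, and so $g(w)>1/2-C_2t$. Hence
$$g(w)\le1/2-C_2t\quad\Longrightarrow\quad F(w)=0.\tag{14}$$
If $w\in\mathcal M_\rho$, then some cell satisfies (11). For this cell $e_Q\le\frac32(C_1\varrho)^2$ and (13) applies. Hence
$$w\in\mathcal M_\rho,\ \ g(w)\ge1/2+(C_2+1)t\quad\Longrightarrow\quad F(w)\ge1.\tag{15}$$

*Step 6. Fixing the filters.* Let $G$ be the largest of $G_*$ and the $G_l$. When $\beta>1$ we have $\varrho\le\max\{\rho,t\}$, so in all cases $G\le C\Lambda^3V(t)$.

By Fubini's theorem and Markov's inequality, each of the following holds with probability at least $3/4$ over the filters:

- $\mathbb P_X\{\text{some }X_{[i]},\ i\in I,\text{ is not good}\}\le1/n$;
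- $\sum_{j\le G}\|\Phi_j\|_F^2\le4GD$;
- the sum of the squares of all filter entries is at most $8GHr$.

Fix filters with all three properties. At least one window is then good. When $s\ge1$, this implies $\|M_Q\|\le2A$ for every cell.

*Step 7. Counting the weights.* The first $H$ layers run $G$ copies of (4) in parallel, representing each number $z$ by $\sigma(z)$ and $\sigma(-z)$. They produce $\Phi_1x_{[i]},\dots,\Phi_Gx_{[i]}$ at every position. Since $H\le C\Lambda$ and $r=Hp\le C\Lambda^2$, they use at most
$$8GHr^2\le C\Lambda^8V(t)$$
weights.

Next we compute $F$ from these sketches by a circuit of affine, ReLU and binary product gates. Write $\Delta_P(u)=\sum_\nu\Delta_{P,\nu}u^\nu$. For each cube $P$ of level $l$, compute once the scalars
$$c_{P,\nu}(w)=\langle\Phi^{(G_l)}\Delta_{P,\nu},\Phi^{(G_l)}w\rangle.$$
Each needs $G_lr$ wires. A geometric sequence is largest at one of its ends, so
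$$
\sum_{l=0}^K2^{lk}G_l\le2ph^{-k}+p(K+1)^3\max\Big\{\Big(\frac\varrho t\Big)^2,\ \Big(\frac{\varrho h^{\beta-1}}t\Big)^2h^{-k}\Big\}\le C\Lambda^4V(t).
$$
Here we used $\varrho h^{\beta-1}\le2t$. All the $c_{P,\nu}$ together therefore need at most $C\Lambda^6V(t)$ wires.

Formula (12) now reads
$$\hat g_Q(u)=\pi_Q(u)+\sum_\nu u^\nu\sum_{l=0}^Kc_{P_l,\nu}(w),$$
where $\pi_Q$ is a scalar polynomial of degree at most $2s$ that does not depend on $w$. Evaluating it takes $C\Lambda$ further wires per cell. Computing $\hat u_Q$ and $e_Q$ involves only the sketch $\Phi_*w$ and polynomials of bounded degree in $k$ variables. This takes $CG_*r\le C\Lambda^3$ wires per cell.

Thus $4F-2$ has a circuit of depth $C$ with at most $C\Lambda^6V(t)$ wires. If we include all monomials up to the stated degrees, the wiring does not depend on $g$, $\mathcal M$ or the distribution of $X$. By Step 6, the inputs and coefficients of the circuit are bounded by $(nd)^C$. Since its depth is bounded, all gate values are bounded by some $U=(nd)^C$ for every $w\in[0,1]^D$.

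It remains to remove the products. For each integer $j\ge1$, a ReLU network of width six, with $j+4$ hidden layers and parameters bounded by one, approximates multiplication on $[0,1]^2$ within $2^{-j}$ (Schmidt-Hieber, 2020, Lemma A.2). Rescale it affinely to $[-2U,2U]^2$. By induction over the bounded depth of the circuit, the errors are amplified by at most $(nd)^C$. Some $j\le C\Lambda$ therefore gives an output within $1$ of $4F-2$ on the whole cube.

Carrying each wire through the additional layers costs a factor $C\Lambda$. We obtain $C\Lambda$ layers with at most $C\Lambda^7V(t)$ weights, each bounded by $(nd)^C$. Applied at every position, these are convolutions with filter size one. This proves the bounds on $L$, $\mathcal S$ and $B$.

Finally, suppose that all windows of $X$ are good, which has probability at least $1-1/n$. If $\eta(X)\le1/2-C_2t$, then (14) applies to every window, and $f(X)=-1$. If $\eta(X)\ge1/2+(C_2+1)t$, then by Assumption 3, (15) applies to a maximizing window, and $f(X)=1$. ∎

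### B.3 Proof of Theorem 5

It suffices to bound the excess risk by $Ct^{q+1}$, which is trivial if $t=1$. Suppose that $t<1$. By (6), $t\ge\rho^\kappa$ and
$$\Lambda^{10}V(t)\le2nt^{q+2},\qquad nt^{q+2}\ge\Lambda^{10}\ge1.$$
In particular $t\ge1/n$, so Theorem 4 applies. Together with Assumption 1, it gives
$$\inf_{f\in\mathcal F_{CNN}}\mathcal E(f)\le2A(Ct)^{q+1}+2/n\le Ct^{q+1}.$$
Lemma 1 gives
$$\log\mathcal N(1/n)\le C\mathcal SL\Lambda\le C\Lambda^{10}V(t)\le Cnt^{q+2}.$$
Theorem 2 with $\delta=\exp(-nt^{q+2})$, followed by (1), proves the probability bound. The expectation bound follows because $\delta\le1/n\le t^{q+1}$. ∎

### B.4 Proof of Theorem 6

Write a point of the cube as $(y,z)$. Here $y\in[0,1]^k$, and $z\in[-1/2,1/2]^{d-k}$ lists the remaining coordinates minus $1/2$. Take $\mathcal M=\{z=0\}$ and $x_0=((1,\dots,1),0)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1,\infty)$.

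*Step 1. Reduction to a hypercube.* Let $\tau\in(0,1]$ and $N\ge nt^{q+2}\big|_{t=\tau}=n\tau^{q+2}$. Let $x_1,\dots,x_N\in\mathcal M_\rho$ be distinct points whose first coordinate is at most $1/4$. Suppose that for each $\omega\in\{-1,1\}^N$ there is a function $\xi_\omega$ with
$$|\xi_\omega|\le1,\qquad[\xi_\omega]_\beta\le C_\beta,\qquad\xi_\omega(x_0)=0,\qquad\xi_\omega(x_j)=\omega_j\tau,\tag{16}$$
where $C_\beta$ depends only on $\beta$. We claim that $\mathfrak R_n\ge\tau^{q+1}/16$.

Put $\eta_\omega=1/2+\{1-\chi(y_1)+\xi_\omega\}/4$. Give mass $\tau^q/(2N)$ to each of $x_1,\dots,x_N$ and the remaining mass to $x_0$. Then $|2\eta_\omega-1|$ equals $\tau/2$ at $x_1,\dots,x_N$ and $1/2$ at $x_0$. Assumption 1 holds with constant $2^q$, so these distributions belong to $\mathcal P_{d,\rho}$ when $A_0$ is large enough.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most
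$$n\,\frac{\tau^q}{2N}\cdot\frac\tau2\log\frac{1+\tau/2}{1-\tau/2}\le\frac{n\tau^{q+2}}{2N}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\omega$, any rule therefore has $\hat h(x_j)\ne\omega_j$ with probability at least $1/4$. Each such error costs $\tau^{q+1}/(4N)$. Summing over $j$ proves the claim.

*Step 2. Parts (a) and (b).* Let $h\le1/4$, and suppose that the $x_j$ are $2h$-separated. Put
$$\xi_\omega(x)=h^\beta\sum_j\omega_j\chi\big(\|x-x_j\|^2/h^2\big).$$
The derivatives of $x\mapsto\chi(\|x\|^2)$ have operator norms bounded independently of the dimension. The supports of the summands have disjoint interiors. With $s=\lceil\beta\rceil-1$, it follows that $\|\mathrm D^i\xi_\omega\|\le C_\beta h^{\beta-i}$ for $0\le i\le s+1$. Hence, after enlarging $C_\beta$,
$$\|\mathrm D^s\xi_\omega(x)-\mathrm D^s\xi_\omega(x')\|\le C_\beta h^{\beta-s}\min\{1,\|x-x'\|/h\}\le C_\beta\|x-x'\|^{\beta-s}.\tag{17}$$
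Thus (16) holds with $\tau=h^\beta$.

For (a), take $h=n^{-1/\{\beta(q+2)+k\}}/8$ and a grid of spacing $2h$ in $[0,1/4]^k\times\{0\}$. It has $N\ge(8h)^{-k}\ge n\tau^{q+2}$ points, so Step 1 applies.

For (b) and (c) we may assume that $\rho>0$. For (b), choose $N=n$ points $(0,z_j)$ with $\|z_j\|=\rho$ and mutual distances at least $\rho$. If $d-k\ge n$, use multiples of the coordinate vectors. If $d-k\ge8\log n$, use the Gilbert–Varshamov bound. It supplies $e^{(d-k)/8}$ sign vectors at mutual Hamming distance at least $(d-k)/4$, which we scale by $\rho/\sqrt{d-k}$. Taking $h=\rho/2$ proves (b).

*Step 3. Part (c).* Let $x_j=(0,\rho e_j)$, where the $e_j$ are coordinate vectors. Consider the two families
$$\xi_\omega=\chi(\|z\|^2)\sum_{j=1}^N\omega_jz_j^2\qquad\text{and}\qquad\xi_\omega=\chi(\|z\|^2)\,N^{-1/2}\sum_{j=1}^N\omega_jz_j,$$
where $z_j$ now denotes the $j$th coordinate of $z$. The quadratic form and the linear form both have operator norm one. All derivatives of order at most $s+1$ are therefore bounded independently of $N$ and $d$, and (17) holds with $h=1$. So the two families satisfy (16) with $\tau=\rho^2$ and $\tau=\rho/\sqrt N$, respectively.

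The first family, with $N=n$, gives $\mathfrak R_n\ge\rho^{2(q+1)}/16$.

For the second family, suppose first that $n\rho^{q+2}\ge1$. Take
$$N=\big\lceil(n\rho^{q+2})^{2/(q+4)}\big\rceil\le n.$$
Then $N\ge n\tau^{q+2}$ and $\tau\ge2^{-1/2}(\rho^2/n)^{1/(q+4)}$, so Step 1 gives the remaining bound. If $n\rho^{q+2}<1$, then
$$(\rho^2/n)^{1/(q+4)}\le n^{-1/(q+2)}\le n^{-\beta/\{\beta(q+2)+k\}},$$
and the bound follows from (a). ∎

## References

- Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P. and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. *SODA*.
- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.
- Baraniuk, R. G. and Wakin, M. B. (2009). Random projections of smooth manifolds. *Foundations of Computational Mathematics* 9.
- Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association* 101.
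- Cloninger, A. and Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks* 141.
- Gottlieb, L.-A., Kontorovich, A. and Krauthgamer, R. (2016). Adaptive metric dimensionality reduction. *Theoretical Computer Science* 620.
- Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Iwen, M. A. and Maggioni, M. (2013). Approximation of points on low-dimensional manifolds via random linear projections. *Information and Inference* 2.
- Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. *Annals of Statistics* 51.
- Kim, Y., Ohn, I. and Kim, D. (2021). Fast convergence rates of deep neural networks for classification. *Neural Networks* 138.
- Kohler, M., Krzyżak, A. and Walter, B. (2022). On the rate of convergence of image classifiers based on convolutional neural networks. *Annals of the Institute of Statistical Mathematics* 74.
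- Kohler, M., Molinero Römer, V. and Krzyżak, A. (2026). Learning of deep neural network regression estimates using gradient descent with pruning. arXiv:2608.25743.
- Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. *NeurIPS*.
- Li, J., Feng, H. and Zhou, D.-X. (2022). Approximation analysis of CNNs from a feature extraction view. arXiv:2210.09041.
- Li, Z., Zhang, Y. and Arora, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*.
- Liu, H., Chen, M., Zhao, T. and Liao, W. (2021). Besov function approximation and binary classification on low-dimensional manifolds using convolutional residual networks. arXiv:2109.02832.
- Long, P. M. and Sedghi, H. (2020). Generalization bounds for deep convolutional neural networks. *ICLR*.
- Nachum, I., Hązła, J., Gastpar, M. and Khina, A. (2021). A Johnson–Lindenstrauss framework for randomly initialized CNNs. arXiv:2111.02155.
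- Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
- Rakhshan, B. T. and Rabusseau, G. (2020). Tensorized random projections. *AISTATS*.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48.
- Shen, G., Jiao, Y., Lin, Y. and Huang, J. (2021). Non-asymptotic excess risk bounds for classification with deep convolutional neural networks. arXiv:2105.00292.
- van Rooyen, B., Menon, A. K. and Williamson, R. C. (2015). Learning with symmetric label noise: the importance of being unhinged. *NeurIPS*.
- Wang, Z. and Wu, L. (2023). Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404.
- Wu, Y. and Maggioni, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
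- Yang, Y., Feng, H. and Zhou, D.-X. (2024). On the rates of convergence for learning with convolutional neural networks. arXiv:2403.16459.
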